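\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem*{Definition}{Definition}
\newcommand{\Din}{\Delta_{\mathrm{in}}}
\newcommand{\Dout}{\Delta_{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Diffusion Residual Networks on Leaky Graphs:\\
Sharp Thresholds and Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion residual network alternates pointwise maps with diffusion on a graph. The known guarantee for its diffusion step, an unbounded distance-diameter ratio, assumes that no edge joins two subclasses. We study how far this assumption can be relaxed. Let $\alpha$ be the largest total weight from a point to other subclasses, divided by the smallest spectral gap inside a subclass, and let each of $N$ points carry a noisy score of its binary label. If $\alpha\log N\to4\tau$ and the noise level tends to zero subpolynomially, the best ratio guaranteed by diffusion alone tends to $(2-e^\tau)_+/(e^\tau-1)$. Alternation tolerates much more leakage. Fix the noise level and let $\alpha$ lie in an explicit range, which contains any given $\alpha<1$ once the noise is small enough. Then the optimal number of alternations for classifying every point is $\Theta(1+\alpha\log N)$ under worst-case noise. It is $\Theta(1+\alpha\log\log N)$ under independent noise, for subclasses of at least polylogarithmic size. The lower bounds use weighted graphs and allow arbitrary spectral filters and pointwise maps, while the upper bounds use three ReLU neurons per block. For $\alpha\ge1$, no depth suffices in the worst case. Our construction also gives a negative answer to a question of Boedihardjo, Deng and Strohmer on spectral clustering.
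\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{esidual} networks discretize an ordinary differential equation (ODE) that moves each data point on its own. To make use of unlabeled data, Wang, Dou, Bao and Shi~\cite{wang} couple the points through a weighted graph:
\begin{equation}\label{eq:ode}
\frac{dx_i}{dt}=f(x_i,\theta(t))-\gamma\sum_j w_{ij}(x_i-x_j).
\end{equation}
Splitting the two terms, called convection and diffusion, gives their diffusion residual network (Diff-ResNet). Their analysis treats the terms one after the other. If the subclasses are convex and are the connected components of the graph, diffusion sends the ratio between the distance and the diameter of subclasses to infinity~\cite[Proposition~1]{wang}. Once this ratio is large, convection makes the classes linearly separable~\cite[Theorems~1 and~2]{wang}.

Two questions remain. First, graphs met in practice leak: a citation graph has many edges between classes. How much leakage can the mechanism bear? Second, the analysis uses only one phase of diffusion, while the architecture interleaves diffusion with convection. Is the interleaving ever necessary? The usual depth bounds for graph networks do not answer this. They count hops, and one phase of diffusion can already reach the whole graph.

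We answer both questions in terms of the \emph{leakage ratio} $\alpha=\varepsilon/\lambda$. Here $\varepsilon$ bounds the total weight from any point to other subclasses, and $\lambda$ bounds from below the spectral gap inside each subclass. Each of at most $N$ points has a score in $[-1,1]$, which estimates its label with average error at most $\eta<1/2$. A \emph{round} is a linear graph filter followed by a pointwise map. Our contributions are the following.
\begin{itemize}
\item We find the exact asymptotic limit of diffusion alone. Suppose $\alpha\log N\to4\tau$, $\eta\to0$ and $\eta=N^{-o(1)}$. The distance-diameter ratio guaranteed at the best stopping time tends to $(2-e^\tau)_+/(e^\tau-1)$. In this regime the guarantee disappears at $\alpha=4\log2/\log N$.
\item For every $\alpha\le1$ we construct weighted graphs on which $\lfloor\frac{\alpha}{20}\log(\eta N)\rfloor$ rounds are needed to classify all points. The filters may be any functions of the Laplacian, and the pointwise maps may have any width and precision. For independent label flips with fixed probability $\eta$, the bound is $\frac{\alpha}{20}\log\log N-O(1)$. These graphs also show that spectral clustering can fail at $\alpha=O(1/\log N)$, which answers a question in~\cite{bds}.
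\item We match both depth bounds, up to constants depending on $\eta$, by a Diff-ResNet with three neurons per block. This holds for every $\alpha<1$ if $\eta$ is small enough, and for every $\eta<1/2$ if $\alpha$ is small enough. For independent noise we assume that subclasses have at least polylogarithmic size. The threshold $\alpha=1$ cannot be improved.
\end{itemize}

Section~2 reviews earlier work, and Section~3 defines the networks. Section~4 states the results, Section~5 constructs the hard examples, and Section~6 concludes. Complete proofs are in the appendices. Logarithms are natural, and $z_+=\max(z,0)$.

\section{Related Works}

\subsection{Clustering with Bounded Leakage}
The ratio $\alpha$ comes from deterministic graph clustering. Ling and Strohmer~\cite{ling} recover the partition by a semidefinite program when $\alpha<1/4$. Boedihardjo, Deng and Strohmer~\cite{bds} prove that the partition minimizes the ratio cut when $\alpha\le1/2$, and that spectral clustering finds balanced clusters when $\alpha$ is at most a constant over $\log N$. They show that the logarithm is needed in an intermediate estimate, and ask whether a constant bound on $\alpha$ is enough for spectral clustering itself. Proposition~\ref{prop:fiedler} shows that it is not. We know of no earlier answer.

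Fichtenberger et al.~\cite{side} combine a clustered graph with independent noisy labels. They bound the leakage on average instead of at every point. Exact recovery is then impossible, and they obtain a nearly optimal misclassification rate. Our short example for $\alpha\ge1$ is a version of their example with ambiguous middle vertices.

\subsection{Depth and Nonlinearity in Graph Networks}
Linear spectral networks can fit any scalar target on a graph with simple spectrum, provided the input has no missing frequency~\cite{jacobi}. The effect of depth in contextual stochastic block models is studied, for example, in~\cite{baranwal,chen}. There the graph is random, and depth counts hops.

Closer to our lower bound is the hierarchy of spectral invariants of Arvind et al.~\cite{arvind}. Gai et al.~\cite{gai} prove that this hierarchy is strict, and that distinguishing two graphs can take a number of iterations linear in their size. Their layers may apply nonlinear functions to entries of spectral projections, which ours may not. On the other hand, their examples are not subject to a gap or leakage condition. Our task is to keep points of different classes indistinguishable although each class mixes rapidly and every point has only a small weight to the other class.

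\subsection{Threshold Dynamics and Caging}
Diffusion followed by thresholding is the Merriman--Bence--Osher scheme, used on graphs in~\cite{mbo}. The iteration in our upper bound, with a piecewise linear threshold, is the semi-discrete scheme of Budd and van Gennip~\cite{budd}. What we add is its recovery guarantee. The geometric decay of errors in the proof is in the spirit of expander decoding~\cite{sipser}.

The lower bound borrows the idea of Aharonov--Bohm cages~\cite{vidal}, in which interference confines a linear wave to a bounded region. We realize such a cage with nonnegative weights, and spread the phase change over many levels so that no point leaks much.

\section{Diffusion Residual Networks}

\subsection{The Network Model}
Let $w_{ij}=w_{ji}\ge0$ be weights on a finite set of points, and let $(\Delta f)_i=\sum_jw_{ij}(f_i-f_j)$ be the graph Laplacian. With $\gamma$ absorbed into time, the diffusion term of~\eqref{eq:ode} has the solution $x(t)=e^{-t\Delta}x$. A block of Diff-ResNet applies a residual map to every point and then takes $r$ Euler steps $(I-\gamma\Delta)^r$. Our lower bounds hold for a larger model.

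\begin{Definition}
An \emph{$s$-round network} maps an input $x$ to the feature matrix $X^s$, where
\[
X^0=\Phi_0(x),\qquad
X^k=\Phi_k\bigl(g_{k,1}(\Delta)X^{k-1},\dots,g_{k,r_k}(\Delta)X^{k-1}\bigr).
\]
The $g_{k,l}$ are arbitrary real functions. Each $\Phi_k$ is an arbitrary map between Euclidean spaces, applied to the features of every point separately.
\end{Definition}

A Diff-ResNet with $s$ blocks, together with its classifier, is an $s$-round network. The model also allows skip connections, polynomial filters of any degree, PageRank filters and spectral projections. It does not include node identifiers, positional encodings, or attention that changes the weights.

\subsection{Algorithm}
Let $\clip(z)=\max(-1,\min(1,z))$. Our upper bounds repeat one round with two parameters, a time $t>0$ and a gain $A\ge1$:
\begin{equation}\label{eq:alg}
x\longmapsto\clip\bigl(A\,e^{-t\Delta}x\bigr).
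\end{equation}
For $z\in[-1,1]$ we have
\[
\clip(Az)=z+(Az+1)_+-(Az-1)_+-(z+1)_+ .
\]
Thus the pointwise map is a convection step with three ReLU neurons.

\begin{Remark}\label{rem:euler}
The guarantees for~\eqref{eq:alg} remain true when $e^{-t\Delta}$ is replaced by $(I-\gamma\Delta)^r$, for a suitable small $\gamma$ and suitable $r$. See Appendix~\ref{app:basic}.
\end{Remark}

\section{Analysis of Diffusion with Leakage}

\subsection{Leaky Data Assumption}
There are at most $N$ points, divided into subclasses $S_1,\dots,S_M$. The label $y_i\in\{-1,1\}$ is constant on each subclass, and both labels occur. Write $\Delta=\Din+\Dout$, where $\Din$ is the Laplacian of the edges inside subclasses. For functions on a subclass $S$, let $\avg f$ be the mean over $S$, and put $\langle f,g\rangle=\avg(fg)$ and $\|f\|^2=\langle f,f\rangle$. We always assume the following, with $\lambda,\varepsilon>0$ and $\alpha=\varepsilon/\lambda$.

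\smallskip
\noindent(A) (Lower Bound of Gaps) On every subclass, $\langle f,\Din f\rangle\ge\lambda\|f-\avg f\|^2$ for all $f$.

\noindent(B) (Upper Bound of Leakage) For every subclass $S$ and every $i\in S$, we have $\sum_{j\notin S}w_{ij}\le\varepsilon$.
\smallskip

The input is a score $x_i\in[-1,1]$ for each point, such as the output of a classifier that ignores the graph. Its \emph{error} is $u_i=(1-y_ix_i)/2\in[0,1]$. For $0<\eta<1/2$ we consider two noise models.

\smallskip
\noindent(C) (Worst-Case Noise) On every subclass, $\avg u\le\eta$.

\noindent(C$'$) (Independent Noise) The scores are independent random variables, and $\E u_i\le\eta$ for every $i$.
\smallskip

\begin{Remark}
The hypothesis of~\cite{wang} that the subclasses are the connected components is the limiting case $\alpha=0$. Proposition~\ref{prop:raw} below explains how to obtain scores from features in $\mathbb{R}^d$.
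\end{Remark}

\subsection{Theoretical Analysis}
We begin with diffusion alone. For $x(t)=e^{-t\Delta}x$, let $L(t)$ be the distance between the convex hulls of the two classes, and let $D(t)$ be the larger of their diameters. We set $L/D=0$ if $L=0$, and $L/D=\infty$ if $D=0<L$. When each class is one subclass, as in all our examples, this is the distance-diameter ratio of~\cite{wang} with unsquared distances. Define
\[
R(N,\alpha,\eta)=\inf\ \sup_{t\ge0}\frac{L(t)}{D(t)},
\]
where the infimum is over all data sets satisfying (A), (B) and (C).

\begin{Theorem}[Limit of Diffusion Alone]\label{thm:diff}
Let $N\to\infty$ with $\alpha\log N\to4\tau\in(0,\infty)$, $\eta\to0$ and $\log(1/\eta)=o(\log N)$. Then
\[
R(N,\alpha,\eta)\longrightarrow R^*(\tau):=\frac{(2-e^\tau)_+}{e^\tau-1}.
\]
Moreover, for each fixed $R_0\ge0$ there are such data sets, with one subclass per class, for which $L(0)/D(0)=R_0$ and
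\[
\sup_{t\ge0}L(t)/D(t)\le\max\{R_0,R^*(\tau)\}+o(1).
\]
\end{Theorem}

The formula has a simple meaning. A random walk can need time about $\log N/(4\lambda)$ to leave the region with bad scores, and never needs much more. In the worst case it avoids leaking during that time with probability $e^{-\tau}$. For $\tau\ge\log2$, the second statement says that diffusion may gain only $o(1)$ even when the classes start convex and well separated.

Our main result is that better filters and wider networks change the scale $1/\log N$ by at most a constant factor, unless the number of rounds grows. We say that \emph{$s$ rounds fail} on a data set if there are two points with opposite labels to which every $s$-round network gives identical outputs. This covers networks chosen with full knowledge of the graph, the scores and the labels.

\begin{Theorem}[Lower Bound of Depth]\label{thm:lower}
Let $\alpha>0$ and $0<\eta<1/2$. In each case below there is a weighted graph on at most $N$ points, with two subclasses of equal size at least $N/4$, that satisfies (A) and (B) and has the stated property.
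\begin{enumerate}
\item[(i)] Suppose $\alpha\le1$ and $K=\lfloor\frac{\alpha}{20}\log(\eta N)\rfloor\ge1$. For some scores satisfying (C), $K-1$ rounds fail.
\item[(ii)] Suppose $\alpha\le1$ and $K=\bigl\lfloor\frac{\alpha}{20}\log\frac{\log N}{2\log(1/\eta)}\bigr\rfloor\ge1$. Let the scores be the labels, flipped independently with probability $\eta$. Then $K-1$ rounds fail with probability at least $1-\exp(-N^{1/4}/2)$.
\item[(iii)] Suppose $\alpha\ge1$ and $\eta N\ge3$. For some scores satisfying (C), any number of rounds fails.
\end{enumerate}
\end{Theorem}

For (i) and (ii) we stack $K$ cages. A filter can carry information about the labels into a cage, but cannot carry it through. A pointwise map is needed before the information enters the next cage. Each cage multiplies the number of points by $e^{O(1/\alpha)}$.

Next we show that these bounds have the right order. Call $(\alpha,\eta)$ \emph{admissible}, with constant $c$, if one of the following holds:
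\begin{align*}
\text{(a)}\quad&\alpha<1,\quad \eta\le\frac{(1-\alpha)^4}{5000}, &&c=\frac{(1-\alpha)^2}{10};\\
\text{(b)}\quad&\alpha\le\frac{\mu}{10\log(4/\mu)}\ \text{ where }\mu=1-2\eta, &&c=\frac{\mu}{10}.
\end{align*}
We have not tried to optimize these conditions.

\begin{Theorem}[Upper Bound of Depth]\label{thm:upper}
Let $(\alpha,\eta)$ be admissible. There are $t$ and $A$, depending only on $\lambda,\varepsilon,\eta$, for which the following hold on every graph satisfying (A) and (B).
\begin{enumerate}
\item[(i)] Under (C), iteration~\eqref{eq:alg} outputs exactly $y$ after
\[
s=\max\Bigl\{1,\Bigl\lceil\frac{\alpha}{2c}\log\frac{100\eta N}{c^2}\Bigr\rceil\Bigr\}
\]
rounds.
\item[(ii)] Put $\Lambda=200c^{-2}\log N$, and suppose every subclass has at least $\Lambda^{5/(1-\alpha)}$ points. Under (C\,$'$), with probability at least $1-1/N$, iteration~\eqref{eq:alg} outputs exactly $y$ after $s=\lceil\frac{\alpha}{2c}\log\Lambda\rceil$ rounds.
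\end{enumerate}
\end{Theorem}

In each round, diffusion spreads the errors, and clipping then removes both the small errors and the effect of leakage. The distance-diameter ratio becomes infinite after finitely many rounds. Neither the number of subclasses nor their balance enters the bounds.

Fix $\eta$. Over all admissible $\alpha$, the constant $c$ is bounded below in terms of $\eta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore show that the least number $s\ge1$ of rounds that suffices on all graphs is
\[
\Theta_\eta(1+\alpha\log N)\ \text{ under (C)},\qquad
\Theta_\eta(1+\alpha\log\log N)\ \text{ under (C$'$)},
\]
with the size condition of Theorem~\ref{thm:upper}(ii) in the second case. In particular, under (C) a fixed number $s$ of rounds tolerates leakage of order $s/\log N$, and no more.

We close with two consequences. The first returns to the setting of~\cite{wang}, and asks only that the centroids be apart. The subclasses need not be convex or separated.

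\begin{Proposition}\label{prop:raw}
Assume (A) and (B). Let the points have features in the unit ball of $\mathbb{R}^d$. Suppose that along some unit vector, the centroids of any two subclasses with different labels differ by at least $\ell\in(0,1]$, and that $\alpha\le\ell/(16\log(16/\ell))$. Then one round with $O(M)$ ReLU neurons, chosen using the centroids and their labels, produces scores satisfying (C) with $\eta=1/4$. A further $O(1+\alpha\log N)$ rounds of~\eqref{eq:alg} output $y$.
\end{Proposition}

The second concerns spectral clustering, which uses no scores.

\begin{Proposition}\label{prop:fiedler}
Let $\log N\ge50$. There is a connected weighted graph on at most $N$ points, with two subclasses of equal size, that satisfies (A) and (B) with $\alpha=50/\log N$ and has the following property. The second smallest eigenvalue of $\Delta$ is simple, and its eigenvector vanishes at points of both subclasses.
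\end{Proposition}

The embedding by the first two eigenvectors sends these points to one location. So no rounding rule that keeps coincident points together recovers the partition. Hence the order $1/\log N$ in the guarantee of~\cite{bds} is optimal, already for two balanced clusters.

\section{Synthetic Examples}\label{sec:tower}

We now construct the graphs for Theorem~\ref{thm:lower}(i), (ii) and Proposition~\ref{prop:fiedler}. Let $0<\alpha\le1$ and $K\ge1$, and set
\[
m=\Bigl\lceil\frac{2\pi}{\alpha}\Bigr\rceil,\qquad
\theta=\frac{\pi}{2m},\qquad
\beta=\frac{\sin\theta}{\sin\theta+\cos\theta}\le\theta\le\frac{\alpha}{4}.
\]
Index the coordinates of $\mathbb{R}^4$ by $a\in\mathbb{Z}_4=\{0,1,2,3\}$, and let $(\Sigma f)(a)=f(a+1)$. Put
\[
e=(1,1,-1,-1),\qquad T=(1-\beta)I+\beta\Sigma,\qquad
J=\frac12\begin{pmatrix}1&1&0&0\\1&1&0&0\\0&0&1&1\\0&0&1&1\end{pmatrix}.
\]
Both $T$ and $J$ are doubly stochastic, and $J$ is the orthogonal projection onto the span of $\one$ and $e$.

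\smallskip
\noindent\textbf{Cores.} There are two cores of $n=\lceil N/4\rceil$ points each, with labels $1$ and $-1$. Any two points of the same core are joined with weight $1/n$.

\noindent\textbf{Towers.} A tower has $H=K(m+1)$ levels $h=0,\dots,H-1$. They are grouped into $K$ consecutive \emph{stages} of $m+1$ levels, where stage~1 starts at level~0. Level $h$ consists of four cells $(h,a)$, $a\in\mathbb{Z}_4$, of $9^h$ points each. The points of $(h,a)$ have label $e(a)$.

\noindent\textbf{Weights.} Let $T_h=J$ if $h$ is the last level of a stage, and $T_h=T$ otherwise. For $h<H-1$, join each point of $(h,a)$ to each point of $(h+1,a')$ with weight $4T_h(a,a')/9^{h+1}$. Join each point of level $H-1$ to each point of the core with the same label, with weight $4/n$.
\smallskip

The graph consists of the two cores and one or more disjoint towers. Its two subclasses are the two classes. Since $(2\pi+2)\log9<20$, the number of points in a tower is
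\begin{equation}\label{eq:size}
\tfrac12(9^H-1)<\tfrac12e^{20K/\alpha}.
\end{equation}

Up to a scalar, $T$ rotates the plane spanned by $e$ and $\Sigma e$ through the angle $\theta$. Over one stage it turns the label vector $e$ through a right angle, and $J$ annihilates the result. This cancellation takes place at every frequency at once, so no filter can avoid it.

\begin{Remark}
Below, the towers together have at most $N/4$ points, so every weighted degree is at most $5$. Adding loops and dividing by $5$ gives a symmetric weight matrix with unit row sums and $\lambda=1/5$. The lower bounds therefore hold under the normalization used in the analysis of~\cite{wang}, with a constant spectral gap.
\end{Remark}

\section{Conclusion}
We have measured how much leakage the diffusion mechanism can bear. Under small worst-case noise, diffusion alone stops at $\alpha=4\log2/\log N$, a fixed number $s$ of rounds stops at order $s/\log N$, and unlimited alternation stops at $\alpha=1$. Interleaving convection with diffusion is thus necessary in the worst case, and neither width nor filter design can replace it. Our lower bounds use a graph given separately from the features, as in node classification. Whether they hold for nearest-neighbor graphs built from the features is open. We also leave open the leading constant of the optimal depth, and the exact set of pairs $(\alpha,\eta)$ for which these networks succeed.

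\appendices

\section{Two Basic Estimates}\label{app:basic}

\begin{Lemma}\label{lem:split}
Assume (A) and (B). For $t>0$ put $p=e^{-\varepsilon t}$, $\rho=e^{-\lambda t}=p^{1/\alpha}$ and $P=e^{-t\Din}$. The matrix $P$ is symmetric, stochastic, and block diagonal over the subclasses. Its norm on functions with mean zero on a subclass is at most $\rho$. Moreover,
\[
e^{-t\Delta}=pP+(1-p)P'
\]
for a stochastic matrix $P'$. Hence scores $x$ with error $u$ satisfy
\begin{equation}\label{eq:margin}
y_i(e^{-t\Delta}x)_i\ge2p-1-2p(Pu)_i .
\end{equation}
\end{Lemma}

\begin{proof}
The claims on $P$ follow from (A) and the fact that $\Din$ is a graph Laplacian. Write
\[
-\Delta=(-\Din-\varepsilon I)+(\varepsilon I-\Dout).
\]
By (B), the second matrix has nonnegative entries. The Lie product formula gives $e^{-t\Delta}\ge pP$ entrywise. The difference has row sums $1-p$, which defines $P'$. Finally, $y_i(Px)_i=1-2(Pu)_i$ and $y_i(P'x)_i\ge-1$.
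\end{proof}

To justify Remark~\ref{rem:euler}, let $\alpha\le1$, let $d_{\max}$ be the largest weighted degree, and suppose $\gamma(2d_{\max}+\varepsilon)<1$. Then $P_0=I-\gamma\Din/(1-\gamma\varepsilon)$ is symmetric, stochastic and positive semidefinite, and
\[
I-\gamma\Delta=(1-\gamma\varepsilon)P_0+\gamma(\varepsilon I-\Dout).
\]
On functions with mean zero on a subclass, the eigenvalues of $P_0$ are at most $1-\gamma\lambda\le(1-\gamma\varepsilon)^{1/\alpha}$, by Bernoulli's inequality. So the lemma holds for $(I-\gamma\Delta)^r$ with $P=P_0^r$, $p=(1-\gamma\varepsilon)^r$ and $\rho=p^{1/\alpha}$. Every $p\in(0,1)$ arises in this way for large $r$. The proof of Theorem~\ref{thm:upper} uses no other property of the filter.

The next lemma verifies (A) for our examples by the classical test function argument.

\begin{Lemma}\label{lem:gap}
Let $B$ be a nonempty subset of a subclass $S$. Suppose any two points of $B$ are joined with weight $1/|B|$, and each point of $S\setminus B$ has equal weights to all points of $B$. Suppose also that some $\psi$ vanishes on $B$ and satisfies $\psi>0$ and $\Din\psi\ge\psi$ on $S\setminus B$. Then (A) holds on $S$ with $\lambda=1$.
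\end{Lemma}

\begin{proof}
Functions supported on $B$ with sum zero are eigenfunctions of $\Din$ with eigenvalue at least $1$. Their orthogonal complement is invariant and consists of the functions constant on $B$. It suffices to treat such a function $f$.

Subtract its value on $B$ to obtain $g$ vanishing on $B$. With the convention $0/0=0$, all $i,j\in S$ satisfy
\[
(g_i-g_j)^2\ge(\psi_i-\psi_j)\Bigl(\frac{g_i^2}{\psi_i}-\frac{g_j^2}{\psi_j}\Bigr).
\]
Indeed, equality holds if $i$ or $j$ is in $B$. Otherwise the difference is $(g_i\sqrt{\psi_j/\psi_i}-g_j\sqrt{\psi_i/\psi_j})^2$. Summing with weights $w_{ij}$ gives
\[
\langle f,\Din f\rangle=\langle g,\Din g\rangle\ge\langle g^2/\psi,\Din\psi\rangle\ge\|g\|^2\ge\|f-\avg f\|^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem 1}

\subsection{The Guaranteed Ratio}
We use a standard $L^q$ estimate for Markov semigroups; compare~\cite{dsc}. Let $\vartheta=(\log(1/\eta))^{-1/2}$ and $q=1+\vartheta$, so that $1<q\le2$ for large $N$. Fix a point $i$ of a subclass $S$. Let $f_t(j)=|S|\,(e^{-t\Din})_{ij}$ for $j\in S$. Then $\avg f_t=1$, $\avg f_0^q\le N^\vartheta$, and $f_t>0$ for $t>0$.

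The Cauchy--Schwarz inequality for $\int_b^az^{q/2-1}dz$ gives
\[
(a-b)(a^{q-1}-b^{q-1})\ge\frac{4\vartheta}{q^2}(a^{q/2}-b^{q/2})^2\qquad(a,b>0).
\]
By Jensen's inequality, $\avg f_t^{q/2}\le1$. Together with (A), these facts give
\[
\frac{d}{dt}\avg f_t^q=-q\langle f_t^{q-1},\Din f_t\rangle
\le-\frac{4\vartheta}{q}\langle f_t^{q/2},\Din f_t^{q/2}\rangle
\le-\frac{4\vartheta\lambda}{q}\bigl(\avg f_t^q-1\bigr).
\]
Hence $\avg f_t^q\le2$ at $t=q\log N/(4\lambda)$. As $0\le u\le1$, H\"older's inequality yields
\[
(e^{-t\Din}u)_i=\langle f_t,u\rangle\le2\eta^{\vartheta/q}=o(1).
\]
At this time $p=N^{-q\alpha/4}\to e^{-\tau}$. By~\eqref{eq:margin}, every point has error at most $\bar u=1-e^{-\tau}+o(1)$, uniformly over data sets. If $\tau<\log2$, then $L(t)\ge2(1-2\bar u)>0$ and $D(t)\le2\bar u$. Thus $\liminf R\ge R^*(\tau)$. For $\tau\ge\log2$ this inequality is trivial.

\subsection{The Matching Example}
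It remains to prove the second statement, whose case $R_0=0$ gives $\limsup R\le R^*(\tau)$.

1) \emph{Construction.} Take $\lambda=1$ and $\varepsilon=\alpha$. Fix an integer $k\ge2$, and put
\[
b=1+\frac1k,\qquad\tilde b=b+\frac1{k^2},\qquad\Gamma=(1-b^{-1/2})^{-2}.
\]
Let $n_0=k^2$ and $n_{h+1}=\lceil bn_h\rceil$, so that $b\le n_{h+1}/n_h\le\tilde b$. Put $n=\lfloor N/4\rfloor$ and $\nu=\min\{\eta,(\log N)^{-2}\}$. Let $H$ be maximal with $n_0+\dots+n_{H-1}\le\nu n$. Since $\nu=N^{-o(1)}$,
\begin{equation}\label{eq:H}
H\ge(1-o(1))\log N/\log\tilde b .
\end{equation}

Each class has levels $h=0,\dots,H-1$ of sizes $n_h$, and a core of size $n$, which we call level $H$. Two points of the same core are joined with weight $1/n$. A point of level $h<H$ has total weight $\Gamma$ to level $h+1$ of its own class, and total weight $\varepsilon$ to the opposite core. Both weights are spread evenly. There are at most $N$ points, and (B) holds.

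Let $q_h$ be the total weight from a point of level $h$ to level $h-1$ of its class. Then $q_0=0$, $q_H\le\Gamma\nu$, and $\Gamma/\tilde b\le q_h\le\Gamma/b$ for $0<h<H$. Let $\psi=b^{-h/2}$ on levels $h<H$ and $\psi=0$ on the core. Outside the core,
\[
\frac{\Din\psi}{\psi}\ge\Gamma(1-b^{-1/2})-\frac{\Gamma}{b}(b^{1/2}-1)=1 .
\]
So Lemma~\ref{lem:gap} gives (A). Put $a=R_0/(2+R_0)$. Use the scores $y_i$ on the cores and $ay_i$ elsewhere. Then (C) holds, and $L(0)/D(0)=2a/(1-a)=R_0$.

2) \emph{Normalized dynamics.} By symmetry, $x_i(t)=y_iz_h(t)$ on level $h$. Write
\[
(Qz)_h=\Gamma(z_{h+1}-z_h)+q_h(z_{h-1}-z_h)\qquad(h<H).
\]
The diffusion equation becomes
\[
z_h'=(Qz)_h-\varepsilon(z_h+z_H)\quad(h<H),\qquad
z_H'=q_H(z_{H-1}-z_H)-\varepsilon\sum_{h<H}\frac{n_h}{n}(z_h+z_H).
\]
While $z_H>0$, define $\omega_h=(1+z_h/z_H)/2$ and $\varphi=-z_H'/z_H$. Then $\omega_H=1$. For $h<H$ we have $\omega_h(0)=(1+a)/2$ and
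\[
\omega_h'=(Q\omega)_h-\varepsilon\omega_h+\varphi\,(\omega_h-\tfrac12),\qquad
\varphi=2q_H(1-\omega_{H-1})+2\varepsilon\sum_{l<H}\frac{n_l}{n}\omega_l .
\]
As long as $\max_h|\omega_h|\le2$, we have $|\varphi|\le(6\Gamma+4\varepsilon)\nu$. Therefore
\begin{equation}\label{eq:omega}
|\omega_h'-(Q\omega)_h+\varepsilon\omega_h|\le\chi\varepsilon,\qquad
\chi:=(15\Gamma+10\varepsilon)\nu/\varepsilon=o(1).
\end{equation}
The off-diagonal coefficients of $Q$ are nonnegative, so the comparison principle applies. Once $\chi\le1$, comparison with the constants $\pm1$ improves the bound to $|\omega_h|\le1$. Since $\varphi$ is bounded, $z_H$ cannot reach zero in finite time. By continuity, $z_H>0$ and~\eqref{eq:omega} hold for all $t\ge0$.

3) \emph{A barrier for all times.} Define $\zeta>1$ by
\[
\Gamma(\zeta-1)\bigl(1-1/(\tilde b\zeta)\bigr)=\varepsilon,
\qquad\text{and set}\qquad
F_h=\zeta^h+\frac{\zeta-1}{1-1/\tilde b}\,\tilde b^{-h}.
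\]
The sequence $F$ is convex and $F_1=F_0$. Thus it is nondecreasing and $(QF)_0=0$. For $0<h<H$,
\[
(QF)_h\le\Gamma(F_{h+1}-F_h)+\frac{\Gamma}{\tilde b}(F_{h-1}-F_h)=\varepsilon\zeta^h\le\varepsilon F_h .
\]
Let $C=\max\{(1+a)/2,\zeta^{-H}\}$. Then $CF+\chi$ is a stationary supersolution of~\eqref{eq:omega}. It dominates $\omega$ at $t=0$ and at $h=H$. Hence $\omega_0(t)\le CF_0+\chi$ for all $t$.

As $N\to\infty$, we have $\zeta-1\sim\varepsilon/(\Gamma(1-1/\tilde b))$ and $F_0\to1$. By~\eqref{eq:H},
\[
\sup_t\omega_0(t)\le\max\Bigl\{\frac{1+a}{2},e^{-\tau_k}\Bigr\}+o(1),\qquad
\tau_k=\frac{4\tau}{\Gamma(1-1/\tilde b)\log\tilde b}.
\]

4) \emph{The ratio.} The positive class contains the values $z_0$ and $z_H$, where $z_H>\max(z_0,0)$ for large $N$. The negative class is its mirror image. If $z_0\le0$, both convex hulls contain $0$, so $L=0$. Otherwise $L\le2z_0$ and $D\ge z_H-z_0$. In both cases
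\[
\frac{L(t)}{D(t)}\le\frac{(2\omega_0-1)_+}{1-\omega_0}\le\max\{R_0,R^*(\tau_k)\}+o(1),
\]
uniformly in $t$. As $k\to\infty$, we have $\Gamma\sim4k^2$ and $(1-1/\tilde b)\log\tilde b\sim k^{-2}$, so $\tau_k\to\tau$. Letting $k$ grow slowly enough with $N$ completes the proof.\hfill$\square$

\section{Proof of Theorem 2}

\begin{Lemma}\label{lem:valid}
The graph of Section~\ref{sec:tower} satisfies (A) and (B) with $\lambda=1$ and $\varepsilon=\alpha$.
\end{Lemma}

\begin{proof}
Only the term $\beta\Sigma$ creates edges between classes. They join $(h,a)$ to $(h+1,a+1)$ with $a$ odd. So a point in an odd cell leaks at most $4\beta\le\alpha$, and a point in an even cell leaks at most $4\beta/9$. Core points do not leak.

Within its class, a tower point has weight at least $4(1-\beta)\ge3$ to the next level or the core. It has weight at most $4/9$ to the previous level. Let $\psi=3^{-h}$ on level $h$ of every tower, and $\psi=0$ on the cores. On the towers,
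\[
\frac{\Din\psi}{\psi}\ge3\cdot\frac23-\frac49\cdot2>1 .
\]
Now apply Lemma~\ref{lem:gap}.
\end{proof}

Fix one tower. Let $\F_0$ be the space of functions on the whole graph that are constant on each cell of this tower. Their values outside the tower are unrestricted. For $f\in\F_0$, let $f_h\in\mathbb{R}^4$ list its values on level $h$. Call $f_h$ \emph{flat} if it is a multiple of $\one$. Let $\F_j$ consist of those $f\in\F_0$ that are flat on all levels of stages $1,\dots,j$.

\begin{Lemma}[Caging]\label{lem:cage}
For $1\le j\le K$ and every real function $g$, we have $g(\Delta)\F_j\subseteq\F_{j-1}$.
\end{Lemma}

\begin{proof}
1) \emph{The Laplacian on cells.} For $f\in\F_0$, let $f_H(a)$ be the mean of $f$ over the core with label $e(a)$. By construction $\Delta f\in\F_0$, and
\begin{equation}\label{eq:levels}
(\Delta f)_h=d_hf_h-4T_hf_{h+1}-\tfrac49T_{h-1}^{\top}f_{h-1}\qquad(0\le h<H).
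\end{equation}
Here $d_0=4$, $d_h=40/9$ for $h>0$, and the last term is absent when $h=0$.

2) \emph{The rotating vector.} Put $e'=\Sigma e=(1,-1,-1,1)$. Then $\Sigma e'=-e$, and $\Sigma^\top=-\Sigma$ on the span of $e$ and $e'$. Define
\[
e_k=\cos(k\theta)\,e-\sin(k\theta)\,e'\qquad(k\in\mathbb{Z}).
\]
Every $e_k$ is orthogonal to $\one$. With $\varrho=1/(\sin\theta+\cos\theta)$, we have $T=\varrho(\cos\theta\,I+\sin\theta\,\Sigma)$. Since $e_0=e$ and $e_m=-e'$,
\begin{equation}\label{eq:rot}
Te_k=\varrho e_{k-1},\qquad T^\top e_k=\varrho e_{k+1},\qquad Je_0=e_0,\qquad Je_m=0 .
\end{equation}

3) \emph{An invariant subspace.} Let $h_0$ be the first level of stage $j$, and set
\[
\U=\{f\in\F_{j-1}:\ e_k\cdot f_{h_0+k}=0\ \text{ for }k=0,\dots,m\}.
\]
Then $\F_j\subseteq\U\subseteq\F_{j-1}$. Let $f\in\U$. We show that $\Delta f\in\U$.

For $h<h_0-1$, every term of~\eqref{eq:levels} is flat, because the $T_h$ are doubly stochastic. For $h=h_0-1$, which occurs only if $j>1$, the one new term is $Jf_{h_0}$. It is flat because $f_{h_0}$ is orthogonal to $e$. Thus $\Delta f\in\F_{j-1}$.

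For $h=h_0+k$ with $0\le k\le m$, equation~\eqref{eq:levels} and $e_k\cdot f_h=0$ give
\[
e_k\cdot(\Delta f)_h=-4\,(T_h^\top e_k)\cdot f_{h+1}-\tfrac49\,(T_{h-1}e_k)\cdot f_{h-1}.
\]
We evaluate both products using~\eqref{eq:rot}. If $k<m$, the first is $\varrho\,e_{k+1}\cdot f_{h+1}=0$. If $k=m$, it vanishes because $T_h=J$ and $Je_m=0$. If $k>0$, the second is $\varrho\,e_{k-1}\cdot f_{h-1}=0$. If $k=0$, it is either absent or equal to $e\cdot f_{h_0-1}$, which vanishes by flatness.

Hence $\Delta\U\subseteq\U$. Since $g(\Delta)$ is a polynomial in $\Delta$, it also preserves $\U$.
\end{proof}

\begin{Lemma}\label{lem:fail}
If the scores are constant on some tower, then $K-1$ rounds fail.
\end{Lemma}

\begin{proof}
Define the spaces $\F_j$ using that tower. The input lies in $\F_K$. A pointwise map of functions in $\F_j$ again gives functions in $\F_j$. By Lemma~\ref{lem:cage} and induction, every column of $X^s$ lies in $\F_{K-s}$ for $s\le K-1$. In particular, the output is constant on level $0$, which contains points with both labels.
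\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Use one tower. The hypothesis $K\ge1$ gives $N\ge e^{20}$. By~\eqref{eq:size}, the tower has fewer than $\eta N/2<N/4$ points, so the graph has at most $N$ points. Give the score $1$ to every tower point and the correct score to every core point. Fewer than $\eta N/4\le\eta n$ scores are wrong, so (C) holds. Apply Lemmas~\ref{lem:valid} and~\ref{lem:fail}.

(ii) Use $\lfloor\sqrt N\rfloor$ towers. Now $K\ge1$ gives $\log N\ge e^{20}$. By~\eqref{eq:size}, each tower has fewer than $\log N/(4\log(1/\eta))$ points. Together they have at most $N/4$ points, so the graph has at most $N$. Every score equals $1$ with probability at least $\eta$. Thus all scores of a given tower equal $1$ with probability at least $N^{-1/4}$. These events are independent, and the probability that none occurs is at most
\[
\exp\bigl(-\lfloor\sqrt N\rfloor N^{-1/4}\bigr)\le\exp(-N^{1/4}/2).
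\]
Apply Lemmas~\ref{lem:valid} and~\ref{lem:fail} again.

(iii) Take two classes of $n=\lfloor N/2\rfloor$ points, each a complete graph with weights $1/n$. Choose a point $v_+$ in the positive class and a point $v_-$ in the negative class. Join each of them, with weight $1/n$, to the $n-1$ unchosen points of the opposite class. Then (A) and (B) hold with $\lambda=1$ and any $\varepsilon\ge1$. Give $v_-$ the score $1$, and give all other points their correct scores. Since $1/n\le3/N\le\eta$, (C) holds. Exchanging $v_+$ and $v_-$ preserves the weights and the scores, so every network gives these two points the same output.
\end{proof}

\section{Proof of Theorem 3}

\subsection{Choice of Parameters}
We choose $p\in(0,1)$, which determines $t$ through $p=e^{-\varepsilon t}$, and two positive numbers $m_0$ and $\xi$. Put
\[
\rho=p^{1/\alpha},\qquad\delta=m_0+\xi,\qquad G=\frac{1}{2-1/p-2\delta},\qquad A=\frac Gp .
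\]
We need the following inequalities:
\begin{equation}\label{eq:par}
\eta\le m_0,\qquad\xi\ge\frac{c}{10},\qquad
0\le\alpha\log G\le\frac{4c}{1-\alpha},\qquad
G\rho\le e^{-c/\alpha},\qquad G\rho^2\eta\le2m_0\xi .
\end{equation}

In case (a), write $\kappa=1-\alpha$, and take $1/p=1+\kappa/4$ and $m_0=\xi=\kappa^2/100$. Then $1/G=1-\kappa/4-\kappa^2/25\ge1-0.29\kappa$, so $0\le\log G\le0.4\kappa=4c/\kappa$. By concavity of the logarithm,
\[
\log\frac1{G\rho}
=\frac{\kappa}{\alpha}\log\Bigl(1+\frac\kappa4\Bigr)+\log\frac{1+\kappa/4}{G}
\ge\frac{0.22\kappa^2}{\alpha}+\log(1-0.1125\kappa^2)
\ge\frac{0.22\kappa^2}{\alpha}-0.12\kappa^2\ge\frac c\alpha .
\]
Also $\xi=c/10$ and $\eta\le\kappa^4/5000=2m_0\xi\le m_0$. This proves~\eqref{eq:par}.

In case (b), take $1/p=1+\mu/4$, $m_0=\eta$ and $\xi=\mu/4$. Then $G=4/\mu$, and admissibility says that $\log G\le c/\alpha$. Moreover, $\log(1/\rho)\ge0.22\mu/\alpha\ge2c/\alpha$. Hence $G\rho^2\le G\rho\le e^{-c/\alpha}\le1/G=\xi$, and~\eqref{eq:par} follows.

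\subsection{A Majorant for the Error}
Let $P$ be as in Lemma~\ref{lem:split}. Since $1/A=2p-1-2p\delta$, inequality~\eqref{eq:margin} gives
\[
y_i(Ae^{-t\Delta}x)_i\ge1-2G\bigl((Pu)_i-\delta\bigr).
\]
So the error after one round is at most $G(Pu-\delta)_+$. This expression is monotone in $u$. The error after $k$ rounds is therefore at most $v^k$, where
\[
v^0=u,\qquad v^k=G(Pv^{k-1}-\delta)_+ .
\]
The recursion acts on each subclass separately. Fix a subclass $S$. We show that $v^s=0$ on $S$, using the elementary bound
\begin{equation}\label{eq:elem}
(z-\xi)_+\le\min\{|z|,\ z^2/(4\xi)\}\qquad(z\in\mathbb{R}).
\end{equation}

\subsection{Worst-Case Noise}
We prove by induction that
\[
\avg v^k\le m_0,\qquad\|v^k\|^2\le\eta(G\rho)^{2k}.
\]
For $k=0$ this follows from (C) and $0\le u\le1$. Assume it for $k-1$, and put $g=Pv^{k-1}-\avg v^{k-1}$. Then $\|g\|\le\rho\|v^{k-1}\|$ and $0\le v^k\le G(g-\xi)_+$. By~\eqref{eq:elem} and~\eqref{eq:par},
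\[
\|v^k\|\le G\rho\|v^{k-1}\|,\qquad
\avg v^k\le\frac{G\|g\|^2}{4\xi}\le\frac{G\rho^2\eta}{4\xi}\le m_0 .
\]
This completes the induction. At the step $k=s$, the choice of $s$ gives
\[
\max_S|g|\le\sqrt N\,\|g\|\le\sqrt{\eta N}\,(G\rho)^s\le c/10\le\xi .
\]
Hence $v^s=0$, which proves (i).

\subsection{Independent Noise}
We use two standard inequalities~\cite{blm}. Let $Z$ be a function of independent variables $u_j\in[0,1]$ that is $c_j$-Lipschitz in $u_j$. The Efron--Stein inequality gives $\Var Z\le\sum_jc_j^2\Var u_j$. The bounded differences inequality gives $\Pr(Z-\E Z>\xi)\le\exp(-2\xi^2/\sum_jc_j^2)$.

Put $z^k=Pv^{k-1}$. By induction on $k$, the variable $z_i^k$ is $G^{k-1}(P^k)_{ij}$-Lipschitz in $u_j$. For $i\in S$, the squares of these constants sum to
\[
G^{2k-2}(P^{2k})_{ii}\le\sigma_k^2:=G^{2k-2}\bigl(\rho^{2k}+1/|S|\bigr),
\]
by the spectral decomposition of $P$ on $S$. Since $\Var u_j\le\E u_j\le\eta$, we get $\Var z_i^k\le\eta\sigma_k^2$. The choice of $s$, the size condition and~\eqref{eq:par} give
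\begin{equation}\label{eq:big}
(G\rho)^{2s}\le\frac1\Lambda,\qquad
\frac{G^{2s-2}}{|S|}\le\frac{\Lambda^{(\alpha\log G)/c}}{\Lambda^{5/(1-\alpha)}}\le\frac1\Lambda .
\end{equation}

We claim that $\E v_i^k\le m_0$ for all $i\in S$ and $0\le k\le s-1$. For $k=0$ this is (C$'$). If it holds for $k-1$, then $\E z_i^k\le m_0$, because $P$ is stochastic. Using~\eqref{eq:elem}, \eqref{eq:big}, \eqref{eq:par} and $1/\Lambda\le\xi$, we obtain
\[
\E v_i^k\le\frac{G\Var z_i^k}{4\xi}\le\frac{G\rho^2\eta+\eta/\Lambda}{4\xi}\le\frac{3m_0\xi}{4\xi}\le m_0 .
\]
This proves the claim. In particular, $\E z_i^s\le m_0$. By~\eqref{eq:big}, $\sigma_s^2\le2/\Lambda$, and so
\[
\Pr(v_i^s>0)=\Pr(z_i^s>m_0+\xi)\le\exp(-\xi^2\Lambda)\le N^{-2}.
\]
A union bound over all points proves (ii).\hfill$\square$

\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition~\ref{prop:raw}]
Let $f_i\in[-1,1]$ be the projection of the $i$-th feature onto the given unit vector, and take $t=\ell/(16\varepsilon)$. By Lemma~\ref{lem:split},
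\[
|e^{-t\Delta}f-Pf|\le2(1-p)\le\ell/8
\]
at every point. On each subclass, Chebyshev's inequality bounds the fraction of points with $|Pf-\avg f|>\ell/8$ by
\[
64\ell^{-2}e^{-2\lambda t}=64\ell^{-2}e^{-\ell/(8\alpha)}\le1/4 .
\]
After diffusion, at least three quarters of each subclass thus lie in the interval of radius $\ell/4$ around its projected centroid. Intervals with different labels are disjoint. Choose a continuous piecewise linear map into $[-1,1]$, with $O(M)$ breakpoints, that sends each interval to its label. It can be realized by $O(M)$ ReLU neurons, and the resulting scores satisfy (C) with $\eta=1/4$. Finally, $\alpha\le1/(16\log16)<1/(20\log8)$. So $(\alpha,1/4)$ is admissible by (b), and Theorem~\ref{thm:upper}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fiedler}]
Use the graph of Section~\ref{sec:tower} with $\alpha=50/\log N$, $K=2$ and one tower. By~\eqref{eq:size}, the tower has fewer than $N^{4/5}/2$ points, so the graph has at most $N$. It satisfies (A) and (B) by Lemma~\ref{lem:valid}. It is connected because both classes are connected and $\beta>0$. Since $\Dout$ is positive semidefinite, the third smallest eigenvalue of $\Delta$ is at least $1$.

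Let $f$ equal $y$ on the cores and $0$ on the tower. Then $f\in\F_2$, and $f$ is orthogonal to the constants. Only edges from the tower to the cores contribute to its energy, so
\[
\frac{f^\top\Delta f}{f^\top f}\le\frac{4\cdot N^{4/5}/2}{2n}\le4N^{-1/5}<1 .
\]
Hence the second smallest eigenvalue lies in $(0,1)$ and is simple, and the projection $\phi$ of $f$ onto its eigenspace is nonzero. This projection is a function of $\Delta$, so $\phi\in\F_1$ by Lemma~\ref{lem:cage}.

Exchanging the two cores and sending each cell $(h,a)$ to $(h,a+2)$ is an automorphism of the graph. It changes the sign of $f$, and therefore the sign of $\phi$. On every level of the first stage, $\phi$ is thus both flat and odd. So it vanishes on that stage, which contains points of both subclasses.
\end{proof}

\end{document}
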